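# Replanning Can Stall Safe Active Learning in Time-Series Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Future-aware safe active learning (FA-SAL) scores an input by the information in a certified $m$-step rollout. Its recovery guarantee is proved for a variant that executes the whole rollout, whereas the main algorithm executes one input and plans again. We show that this difference can determine the learning rate. We study regressors made of past inputs, and our examples have no dead ends.

For every $m\ge4$, we construct a finite system with a squared exponential kernel, small noise and suitable initial data on which the main algorithm visits two safe regressors only $\Theta(\log t)$ times in $t$ rounds. Both remain certified and are executable in a constant fraction of rounds, yet the certification error converges to a positive constant. Exact rollout optimization can also be slow. For every $n$, we construct a Matérn-$\nu$ system with discrete and continuous inputs on which horizon $2k\le 2n$ gives maximal posterior variance $t^{-\theta^k}$, up to logarithms, where $\theta=2\nu/(2\nu+1)$ is the optimal exponent. Finally, if information is discounted and the previous plan can always be continued, the certification error on a finite domain is $\tilde O(t^{-1/2})$ for regularly available regressors.

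## 1 Introduction

A learner that probes a time-series system must account for the effect of each input on later regressors. Park et al. [7] do this with FA-SAL, which certifies an $m$-step rollout for each candidate input and selects the most informative one. Their Algorithm 1 executes only the first input. Their Algorithm 2, presented as a direct extension, queries the whole rollout. For Algorithm 2 they prove a certification-error radius of $O(1/\sqrt{\log t})$, provided the relevant regressors are regularly available on certified rollouts. They leave recovery by Algorithm 1 unanalyzed.

The difficulty is that a plan receives the same credit for a measurement whether it comes first or last. Consider a test rig with one poorly understood maneuver. One plan performs the maneuver now, and another performs it after a routine lap. If the lap is slightly less well known than the steps following the maneuver, the second plan wins. After the lap, the learner faces the same choice again. Repetition makes the lap less informative, so the waiting eventually stops. The learning rate depends on how long it lasts.

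We show that such waiting periods can reinforce one another. Our contributions, all for input-only regressors, are as follows.

- For every $m\ge4$, there is a finite system on which the certification error of Algorithm 1 does not tend to zero, although the availability condition holds (Theorem 1). The example uses the squared exponential kernel, small noise and chosen initial data. Its posterior standard deviation decays as $1/\sqrt{\log t}$, the slowest rate compatible with remaining certified.
- On a Matérn system with a known safe set, we determine the convergence exponent of exact information maximization for each even horizon up to the size of the system (Theorem 2). Every two additional steps of lookahead multiply the exponent by $\theta<1$. With finitely many inputs, the slowdown is exponential in the horizon.
- A single-query planner that discounts information and can always continue its previous plan has certification error $\tilde O(t^{-1/2})$ on finite domains under the availability condition (Theorem 3). With discounting, exact planning also attains the optimal exponent on the Matérn example.

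## 2 Related Work

Guarantees for Gaussian process (GP) exploration of dynamical systems typically execute a plan completely [7, 15] or until an informative state is reached [8]. The lower bound in [8] comes from static GP bandits [9] and does not address replanning. Receding-horizon information maximization is used in [1, 3]. Buisson-Fenet et al. [3] compare it with whole-plan execution experimentally and caution that replanning may be shortsighted. We know of no earlier rate lower bound for this planning rule.

Postponement itself is known. Müller and Grüne [6] give an economic model predictive controller that waits forever, and Schwenkel et al. [10] remove this behavior by linear discounting. Their stage costs are fixed, whereas our rewards decrease whenever they are collected. Deeper lookahead can worsen decisions in heuristic search [4] and in finite feature-acquisition problems [11]. Count-based exploration can take exponential time when long paths contain resets [5]. In our examples, the neglected regressors are regularly one step away.

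Our positive result combines discounting with the retention of an incumbent plan, an idea from rollout algorithms [2]. We also use standard tools: information gain [12], bump functions [9], fixed-design confidence bounds [13] and finite-rank kernel approximation [14].

## 3 Preliminaries

**Time-series model.** The learner chooses inputs $u_t\in\mathcal U\subset\mathbb R$, and the regressor is $x_t=(u_t,u_{t-1})$. It observes the response $f(x_t)$ and the safety value $g(x_t)$ with independent $\mathcal N(0,\sigma_\varepsilon^2)$ noise. This is the model of [7] without output lags, a structure also used in their rail-pressure benchmark.

We write $a\to b$ for the regressor $(b,a)$. The safe set $E=\{x\in\mathcal U^2:g(x)\ge0\}$ is then a directed graph, and a safe input sequence is a walk. An $m$-step rollout is a walk with $m$ edges from the current input.

**Gaussian process models.** Both functions use a kernel $K$ with $K(x,x)\le1$ and RKHS norm $\|\cdot\|$. Let $\mu_t^f,\mu_t^g$ and $\sigma_t$ denote the posterior means and standard deviation at the start of round $t$. Let $I_t(X)$ be the information gain from observing a sequence $X$ of regressors. It depends only on the multiset of locations, is monotone and submodular, and obeys the chain rule [12]. For one regressor,

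$$I_t(x)=\tfrac12\log\bigl(1+\sigma_t^2(x)/\sigma_\varepsilon^2\bigr)\ge \sigma_t^2(x)/C_\eta,\qquad C_\eta=2(1+\sigma_\varepsilon^2).\tag{1}$$

We write $\gamma_N$ for the maximal information gain of $N$ observations. The maximum is over $E$ when the safe set is given, and over $\mathcal U^2$ otherwise.

**Lemma 1** (Variance bounds). *Condition on observations at $x_1,x_2,\dots$, and let $N_x$ count those at $x$.*

*(a) We have $\sigma^2(x)\le\sigma_\varepsilon^2/N_x$. For every nonzero $h$ in the RKHS,*

$$\sigma^2(x)\ge \frac{h(x)^2}{\|h\|^2+\sigma_\varepsilon^{-2}\sum_i h(x_i)^2}.$$

*(b) Suppose all observations lie in a finite set $E$ with invertible Gram matrix $K_E$, and put $P=\sigma_\varepsilon^2K_E^{-1}$. For $x\in E$,*

$$\frac{\sigma_\varepsilon^2}{\sigma^2(x)}=N_x+P_{xx}-\xi_x,\qquad 0\le\xi_x<P_{xx},\qquad \xi_x\le\frac{\|P\|^2}{\min_{y\in E}N_y}.$$

**Certification.** For finite $\mathcal U$, let $D=\mathcal U^2$. As in [7], set

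$$\beta_t=2\log\frac{|D|\pi^2t^2}{3\delta},\qquad \ell_t=\mu_t^g-\sqrt{\beta_t}\,\sigma_t.$$

A regressor is *certified* if $\ell_t(x)\ge0$. The *confidence event* is that both posterior means are within $\sqrt{\beta_t}\sigma_t$ of the truth on $D$ for all $t$.

Outputs do not enter the regressor, so inequality (4) of [7] holds with $L_y=0$. We use this value. Their error envelope then vanishes, and the Lipschitz constants play no role.

The *certification error* of a rollout $X$ is

$$\min_{x\in X}g(x)-\min_{x\in X}\ell_t(x).$$

A rollout is certified exactly when its true safety margin is at least this error. This is the quantity $G_t^{(m)}-\widehat G_t^{(m)}$ bounded in the proof of [7, Theorem 2].

**Lemma 2** (Confidence for fixed designs). *If $|\mathcal U|\ge2$, $\|f\|,\|g\|\le1$ and the query sequence is deterministic, the confidence event has probability at least $1-\delta$.*

The proofs of both lemmas are in Appendix A.

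## 4 Single-Query Planners and Hard Instances

**Planners.** In each round, a single-query planner selects one rollout from an *offered* set and executes its first step. Ties are broken by any fixed rule that ignores the measured values. We consider three planners.

1. *FA-SAL* is Algorithm 1 of [7] with candidate set $\mathcal U$. It extends each certified first step by repeatedly following the certified edge of largest variance. It then maximizes $I_t$ over the resulting rollouts. With a common kernel, this is equivalent to their acquisition rule (13).
2. The *exact planner* is given $E$ and maximizes $I_t$ over all safe $m$-step rollouts.
3. The *discounted planner* maximizes, over its offered set,

$$J_t(x_1,\dots,x_m)=\sum_{j=1}^m\lambda^{j-1}I_t(x_j\mid x_1,\dots,x_{j-1}),\qquad \lambda=1-\frac1m.$$

Let $\tau_t(x)$ count the rounds up to $t$ in which $x$ lies on an offered rollout. The *availability condition* of [7] is $\tau_t(x)\ge\rho t$ for a constant $\rho>0$.

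**The two-zone system.** Fix $m\ge4$. Each of two zones has $m+8$ inputs: a hub $p$, a switch $w$, and inputs $b_1,\dots,b_7$, $d_1,\dots,d_{m-3}$, $z_1,z_2$. A prime marks the other zone. The safe edges are as follows.

| Route | Edges | Length |
|---|---|---|
| Return | $p\to b_i\to w$, for $1\le i\le7$ | $2$ |
| Shortcut | $w\to p$ | $1$ |
| Detour | $w\to d_1\to\dots\to d_{m-3}\to z_i\to p$, for $i=1,2$ | $m-1$ |
| Bridge | $p\to w'$ | $1$ |

The learner will postpone each crossing until its own zone is better known than the other by a fixed factor. The waiting periods therefore grow geometrically.

**The comb.** Fix $n\ge1$ and $q\in\{2,3,\dots\}\cup\{\infty\}$. The inputs are $p_i=-i$ for $0\le i\le2n-2$, together with sets $A_1,\dots,A_n$. Here $A_j$ is the uniform $q$-point grid of $[2j-1,2j]$, or the whole interval if $q=\infty$. The safe edges form

- the *spine*, $p_i\to p_{i-1}$ for $i\ge1$;
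- the *teeth* of type $j$, $p_0\to a\to p_{2j-2}$ for $a\in A_j$.

This is the safe set of a smooth, compactly supported $g$ with $|g|=1$ on $\mathcal U^2$. The learner starts at the hub $p_0$ without data.

Both graphs are strongly connected, so neither has a dead end.

## 5 Theoretical Results

### 5.1 Lower Bounds for Single-Query Planning

**Theorem 1** (Logarithmically many visits). *Fix $m\ge4$, $\delta\in(0,1)$ and a squared exponential kernel, and put $\kappa=m/(m-1)$. For almost every choice of the input values of the two-zone system, there is $g_0>0$ such that the following holds for all sufficiently small $\sigma_\varepsilon>0$.*

*Let $\|f\|\le1$, and let $g=g_0$ on $E$ and $g=-g_0$ on $D\setminus E$. There is a safe initial trajectory after which, with probability at least $1-\delta$, FA-SAL has these properties.*

1. *The confidence event holds, and the certified set is $E$ in every round.*
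2. *For all large $t$, every safe regressor is the first step of an offered rollout in at least $\rho t$ of the first $t$ rounds. The constant $\rho>0$ depends only on $m$.*
3. *Every selected rollout contains a bridge, but each bridge is visited only $\frac{\log t}{2\log\kappa}+O(1)$ times by round $t$.*
4. *The certification error of the selected rollout converges to $\epsilon_*=\sigma_\varepsilon\sqrt{8\log\kappa}$.*

The proof is in Appendix B. Property 2 is stronger than the availability condition, because it lets the learner execute the regressor immediately. Thus the vanishing error bound for Algorithm 2 of [7] has no counterpart for Algorithm 1, at any rate. For $m=4$, the example has 24 inputs.

**Remark 1** (Sharpness). At the bridges, $\sigma_t=\Theta(1/\sqrt{\log t})$. No slower rate is possible at a certified regressor, for any learner on a finite domain with invertible Gram matrix. Indeed, certification implies $\sigma_t\le\mu_t^g/\sqrt{\beta_t}$, and $\mu_t^g$ is almost surely bounded (Appendix A).

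When the safety margin is below $\epsilon_*$, the learner loses certificates that it once held.

**Corollary 1** (Late loss of a certificate). *In Theorem 1, replace $g_0$ by any $\epsilon\in(0,\epsilon_*)$. For every $T$, there is a safe initial trajectory for which the following holds with probability at least $1-\delta$. In some round $t>T$, a regressor of margin $\epsilon$ is uncertified, although all of $E$ was certified in every earlier round and the bound in property 2 holds for the first $t-1$ rounds.*

The proof is in Appendix E. Theorem 1 exploits the greedy continuation rule. The next result shows that replanning can be slow even when the rollout is optimized exactly.

**Theorem 2** (Longer horizons give smaller exponents). *Run the exact planner on the comb with horizon $m=2k$, where $1\le k\le n$.*

*(a) For a Matérn-$\nu$ kernel, let $\theta=2\nu/(2\nu+1)$. For all $2\le t<q$,*

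$$c\,t^{-\theta^k}\le\max_{x\in E}\sigma_t^2(x)\le C\,t^{-\theta^k}\log^k t.$$

*The constants $c,C>0$ depend only on $n$, the kernel and $\sigma_\varepsilon$. In particular, the bounds hold for all $t\ge2$ when $q=\infty$.*

*(b) For finite $q$ and any kernel with invertible Gram matrix on $E$,*

$$\liminf_{t\to\infty}\;t\max_{x\in E}\sigma_t^2(x)\ge2\sigma_\varepsilon^2q^{k}.$$

The proof is in Appendix C. The system is the same for every horizon, and every tooth starts at the hub, which is visited at least once every $2n$ rounds.

The best possible variance in part (a) is $t^{-\theta}$, up to logarithms, and horizon two attains it. Horizon $2k$ needs about $\epsilon^{-2/\theta^k}$ rounds to reach variance $\epsilon^2$. For example, when $\nu=1/2$, increasing the horizon from two to eight changes the rate from $t^{-1/2}$ to $t^{-1/16}$.

Part (b) includes the squared exponential kernel. For comparison, cycling through all teeth gives a constant of at most $\sigma_\varepsilon^2qn(n+1)$.

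**Remark 2** (Other scores). Both lower bounds also hold for scores $\sum_j\phi(\sigma_t(x_j))$ with $\phi$ continuous and strictly increasing. This includes the sum of entropies used in [3].

### 5.2 Recovery with Discounted Information

Call the offered sets *persistent* if, whenever $(x_1,\dots,x_m)$ is selected, some rollout beginning with $(x_2,\dots,x_m)$ is offered in the next round.

**Theorem 3** (Single-query recovery). *Let $m\ge2$, and run the discounted planner with persistent offered sets. For every regressor $x$ with $\tau_t(x)>0$,*

$$\sigma_t^2(x)\le\frac{\mathrm e\,C_\eta\,m\,\gamma_{t+m}}{\tau_t(x)}.$$

*On a finite domain and on the confidence event, every rollout whose regressors satisfy $\tau_t(x)\ge\rho t$ has certification error at most*

$$2\sqrt{\frac{\mathrm e\,C_\eta\,m\,\beta_t\gamma_{t+m}}{\rho t}}=O\!\left(\frac{\log t}{\sqrt t}\right).$$

*On the Matérn comb, offering all safe rollouts gives $\max_E\sigma_t^2=O(t^{-\theta}\log t)$ for every $m\ge2$.*

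The proof is in Appendix D. Persistence can be enforced whenever the initial certified graph contains an infinite walk from the current input. Keep each certificate once obtained, offer only rollouts that can be prolonged indefinitely through certified edges, and add a prolongation of the previous plan to the offered set.

## 6 Conclusion

Regular access to an informative regressor does not ensure that a replanning learner samples it regularly. In our examples, postponement prevents the certification error of FA-SAL from vanishing and makes exact planning slower as its horizon grows. Discounting with a persistent plan restores a near-parametric error bound on finite domains.

**Limitations.** The examples are worst-case constructions and do not describe typical benchmark behavior. Theorem 1 requires $m\ge4$, small noise and chosen initial data. The exponent in Theorem 2 is exact for the comb at even horizons, but we do not claim that the comb is the worst system. Theorem 3 does not cover output feedback, where a model update changes the regressors of the retained plan.

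## A Proofs for the Preliminary Lemmas

Minimizing a quadratic gives the standard identity

$$\sigma^2(x)=\min_\alpha\Bigl\{\bigl\|K(x,\cdot)-\textstyle\sum_i\alpha_iK(x_i,\cdot)\bigr\|^2+\sigma_\varepsilon^2|\alpha|^2\Bigr\}.\tag{2}$$

The minimizer consists of the weights of the posterior mean.

*Proof of Lemma 1.* For the upper bound in (a), give weight $1/N_x$ to each observation at $x$. For the lower bound, apply Cauchy–Schwarz and (2) to

$$h(x)=\Bigl\langle h,K(x,\cdot)-\sum_i\alpha_iK(x_i,\cdot)\Bigr\rangle+\sum_i\alpha_ih(x_i).$$

For (b), let $N$ be the diagonal matrix of counts. The posterior covariance on $E$ is $\sigma_\varepsilon^2(P+N)^{-1}$. The Schur complement formula gives the stated identity with

$$\xi_x=P_{x,-x}(P_{-x,-x}+N_{-x})^{-1}P_{-x,x}.$$

Dropping $N_{-x}$ and using positive definiteness of $P$ gives $\xi_x<P_{xx}$. Dropping $P_{-x,-x}$ gives the other upper bound. □

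*Proof of Lemma 2.* The error of either posterior mean at $x$ is a bias plus a centered Gaussian variable. The squared bias is at most the first term in (2), and the variance is the second. Hence the absolute error is at most $\sigma_t(x)\sqrt{1+Z^2}$ for a standard normal $Z$. Since $\beta_t\ge3$,

$$\mathbb P(1+Z^2>\beta_t)\le\sqrt{\frac{2}{\pi(\beta_t-1)}}\,\mathrm e^{-(\beta_t-1)/2}\le\mathrm e^{-\beta_t/2}.$$

Summing over $D$, all rounds and both functions gives $\delta$. □

*Boundedness of the mean.* In the setting of Lemma 1(b), let $\bar y$ be the vector of sample means, with zeros at unobserved points. The posterior mean on $E$ is

$$\mu=\bigl(\mathrm{Id}-(P+N)^{-1}P\bigr)\bar y.\tag{3}$$

The matrix has norm at most $1+\|P^{-1}\|\|P\|$. The strong law of large numbers, applied to the successive observations at each point, shows that $\bar y$ is almost surely bounded. Taking $E=D$ proves the claim in Remark 1.

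## B Proof for Theorem 1

Choose input values satisfying Lemma 3 below. The Gram matrix on $D$ is invertible, so we can choose $g_0$ with $\|g\|\le1$. Take $\sigma_\varepsilon\le g_0/4$ small enough that $P=\sigma_\varepsilon^2K_E^{-1}$ satisfies $\|P\|<1$.

Define the *ideal run* by giving FA-SAL the certified set $E$ in every round. Its queries are deterministic. Use the initial trajectory of Lemma 4, with $M$ large. By Lemma 2, the confidence event for the ideal run has probability at least $1-\delta$. We work on this event.

Unsafe regressors have $\ell_t\le g<0$. For a safe regressor, Lemma 1(a) gives

$$\ell_t(x)\ge g_0-2\sigma_\varepsilon\sqrt{\beta_t/N_x}.\tag{4}$$

It is therefore certified if $N_x\ge\beta_t/4=\log t+\beta_1/4$. During phase $j$ of Lemma 4,

$$N_x\ge\sqrt M+j/2-1,\qquad \log t\le\log(CM)+j\log\kappa.$$

Since $\log\kappa\le\log(4/3)<1/2$, the required inequality holds in all phases when $M$ is large. By induction over rounds, the actual run equals the ideal run. This proves property 1.

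If round $t$ lies in phase $j\ge3$, then $t\asymp M\kappa^j$, with constants depending only on $m$. Each of phases $j-1$ and $j-2$ thus lasts a constant fraction of $t$ and executes every non-bridge edge of its zone at least $ct$ times. A hub is visited at least once every $m+1$ rounds, and its bridge is then offered as a first step. This proves property 2.

Also $j=\log t/\log\kappa+O(1)$, so Lemma 4(b) and (c) give property 3.

All counts tend to infinity. By (3) and the strong law, $\mu_t^g\to g_0$ on $E$ almost surely. By Lemma 1(b), $\beta_t\sigma_t^2\to0$ at every non-bridge edge, while at either bridge

$$\beta_t\sigma_t^2\sim4\log t\cdot\frac{2\sigma_\varepsilon^2\log\kappa}{\log t}=\epsilon_*^2.$$

Every selected rollout contains a bridge, so property 4 follows. □

### B.1 Auxiliary lemmas for Theorem 1

**Lemma 3** (Generic inputs). *For almost every choice of input values, the diagonal entries of $K_E^{-1}$ at $w\to p$ and $w\to d_1$ differ in each zone.*

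*Proof.* The difference of the corresponding cofactors is real analytic in the input values. It suffices to show that it is not identically zero.

The entry $(K_E^{-1})_{xx}$ is the least squared norm of a function equal to one at $x$ and zero on $E\setminus\{x\}$. Let the value of $z_1$ approach that of $w$, keeping the others fixed and distinct. The regressors $z_1\to p$ and $w\to p$ merge. Functions in the RKHS unit ball are uniformly Lipschitz, so the entry at $w\to p$ diverges.

No other edge approaches $x=(w\to d_1)$. The function

$$K(x,\cdot)\prod_{y\in E\setminus\{x\}}\frac{|\cdot-y|^2}{|x-y|^2}$$

has the required values at and away from $x$. It is a combination of finitely many derivatives of $K(x,\cdot)$ with bounded coefficients. Its norm, and hence the entry at $x$, stays bounded. □

**Lemma 4** (The ideal run). *Assume the conclusion of Lemma 3 and $\|P\|<1$. For every sufficiently large integer $M$, there is a safe initial trajectory for which the ideal run splits into phases $j=1,2,\dots$, each ending with a bridge crossing. The following hold, with $c,C>0$ depending only on $m$.*

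*(a) Phase $j$ lasts at most $CM\kappa^j$ rounds and executes every non-bridge edge of its zone at least $cM\kappa^j$ times.*

*(b) During phase $j$, both bridge counts are within one of $\lceil\sqrt M\rceil+j/2$, and all other counts are larger.*

*(c) Every selected rollout contains a bridge.*

*Proof.* In each zone, let $S,L,R$ count shortcuts, detours and returns, including the initial data.

**Step 1: Comparisons by counts.** Lemma 1(b) gives $N_x<\sigma_\varepsilon^2/\sigma^2(x)<N_x+1$. This remains true after conditioning on hypothetical observations at other edges. An edge with a smaller count therefore has strictly larger variance and information, and

$$\frac1{N_x+2}<2I(x)<\frac1{N_x}.\tag{5}$$

Let $\Lambda$ be the smallest non-bridge count, and let $n_*$ be the larger bridge count. We will maintain

$$\Lambda\ge m(n_*+2),\qquad \Lambda\ge\Lambda_0,\tag{6}$$

where $1/\Lambda_0$ is smaller than both differences between diagonal entries of $P$ given by Lemma 3. These conditions have three consequences.

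First, greedy continuation at a hub takes the bridge. Second, by (5), every rollout containing a bridge beats every rollout without one. Third, each zone has a fixed $\chi\in\{0,1\}$ such that greedy continuation at its switch takes the detour exactly when

$$S\ge L+\chi.$$

Indeed, counts determine the choice when $S\ne L$, and the diagonal entries of $P$ determine it when $S=L$. We call the switch *closed* if $S\ge L+\chi$, and *open* otherwise.

**Step 2: Initial data.** Give each bridge count $n_0=\lceil\sqrt M\rceil$. In each zone, set

$$L=M,\qquad S=M+\chi,\qquad R=S+L-n_0.$$

Distribute returns among the $b_i$, and detours among the $z_i$, as evenly as possible. In-degree equals out-degree at every vertex of this connected multigraph. Take an Euler circuit starting and ending at a switch as the initial trajectory.

At later decisions at hubs and switches, flow conservation gives

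$$S+L-n_*-1\le R\le S+L.\tag{7}$$

Among rollouts with distinct edges that differ only in the choice of $b_i$ or $z_i$, Step 1 makes a least-used input optimal. The branch counts therefore stay within one of $R/7$ and $L/2$, respectively.

**Step 3: Scores within a phase.** Suppose that a phase starts at $w$, that $S=L+\chi$ in both zones, and that

$$L'/2\le L\le L'.\tag{8}$$

Suppose also that $L'$ is large compared with $mn_*$ and $\Lambda_0$. By (7), $\Lambda\ge L'/8$, so (6) holds throughout the phase. The other zone's counts do not change, and its switch stays closed.

Each rollout in the table below has distinct edges and contains the current zone's bridge. Apply the chain rule with that bridge first and subtract its information, which is the same for all of them. By (5), twice the remaining information equals the listed score up to $O(L'^{-2})$. Constants in this proof depend only on $m$.

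| Position and choice | Rollout | Score |
|---|---|---|
| At $w$, detour | Detour, bridge | $(m+1)/L$ |
| At $w$, shortcut | Shortcut, bridge, first $m-2$ edges of the other detour | $1/S+(m-1)/L'$ |
| At $p$, cross | Bridge, the other detour | $(m+1)/L'$ |
| At $p$, return, switch open | Return, shortcut, bridge, first $m-4$ edges of the other detour | $14/R+1/S+(m-4)/L'$ |

For example, a detour has $m-3$ edges of count $L$ and two of count $L/2+O(1)$. If the switch is closed, a return from $p$ is followed by $m-2$ detour edges and contains no bridge. The learner then crosses.

**Step 4: The end of a phase.** At the first decision, $S\ge L$ and $L\le L'$. The detour's score exceeds the shortcut's by at least $1/L$, so the learner takes the detour. This opens the switch.

While the switch is open, $S\le L$. Choosing another detour then requires

$$\frac mL\ge\frac{m-1}{L'}-O(L'^{-2}).$$

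Consequently, $L\le\kappa L'+O(1)$ throughout the phase. At the hub with the switch open, (7) and $\kappa\le4/3$ give

$$\frac{14}R+\frac1S\ge\frac8L\ge\frac6{L'}-O(L'^{-2}).$$

Returning beats crossing as soon as the left side exceeds $5/L'+O(L'^{-2})$. The learner therefore returns whenever the switch is open.

Every lap increases $S$ or $L$, and both are bounded while the switch is open. So the switch eventually closes, through a shortcut that makes $S=L+\chi$. Just before this shortcut, $S\ge L-1$. Its selection implies

$$\frac{m+1}L\le\frac1{L-1}+\frac{m-1}{L'}+O(L'^{-2}),$$

and hence $L\ge\kappa L'-O(1)$. The learner now crosses, leaving the zone with

$$S=L+\chi,\qquad L=\kappa L'+O(1).$$

**Step 5: Iteration.** Let $L_j$ be the current zone's detour count at the end of phase $j$, with $L_{-1}=L_0=M$. Step 4 gives $L_j=\kappa L_{j-1}+O(1)$, and therefore

$$L_j=(M+O(1))\kappa^j.$$

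The bridges are crossed alternately, so their counts are as stated in (b). For large $M$, condition (8) and the other assumptions of Step 3 hold at the start of every phase, by induction.

In phase $j$, both $S$ and $L$ increase by $L_j-L_{j-2}\asymp M\kappa^j$. The count $R$ increases by twice this amount minus one. The balanced branch counts now give (a).

At hubs and switches, Steps 3 and 4 give (c). Along a detour, the bridge is within $m$ steps. At $b_i$, the switch is open, so the bridge is the third step of the rollout. This covers all positions. □

## C Proof for Theorem 2

The only choices occur at the hub. Write $B_i$ for the two-edge spine block from $p_{2i}$ to $p_{2i-2}$. A *lap of type $j$* consists of a type-$j$ tooth followed by $B_{j-1},\dots,B_1$, and has $2j$ edges.

Let $N_j$ count the laps of type $j$ started so far, and put $N_{>j}=\sum_{i>j}N_i$ and $N_{\ge j}=N_j+N_{>j}$. At a hub round, each edge of $B_j$ has been observed $N_{>j}$ times.

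**An exchange argument.** Suppose the planner starts a lap of type $k$. This lap fills its whole horizon. For $j<k$, consider instead any lap of type $j$, followed by the first $k-j$ blocks of the selected lap. The two plans contain the same edges, except that the alternative replaces $B_j$ by a type-$j$ tooth. Conditioning on their common edges, optimality gives

$$I(\text{any type-}j\text{ tooth}\mid\text{common})\le I(B_j\mid\text{common})\le\frac1{N_{>j}}.\tag{9}$$

**Lower bound in (a).** The common edges contain no type-$j$ tooth. By Lemma 5(b) and (1), some tooth makes the left side of (9) at least $c(1+N_j)^{-\theta}$. Thus, whenever a type-$k$ lap starts,

$$1+N_{j+1}\le C(1+N_j)^\theta\qquad\text{for all }j<k.$$

Apply these inequalities at the last such start before round $t$. Since $N_1\le t$, and $N_k$ increases by only one afterwards,

$$1+N_k\le Ct^{\theta^{k-1}}.$$

This also holds if no such lap has started. A further application of Lemma 5(b) gives a type-$k$ edge with variance at least $ct^{-\theta^k}$.

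**Upper bound in (a).** By monotonicity of variance, it suffices to consider hub rounds $t$. Suppose an earlier plan began with a lap $Y$ of type $j<k$, followed by a walk $X$ from the hub. Let $W$ be any continuation of $X$ by $j$ blocks. Optimality and submodularity give

$$I(X)+I(W\mid X)\le I(YX)\le I(Y)+I(X).$$

Hence $I(Y)\ge I(W\mid X)$.

The walk $X$ ends at some $p_{2i}$. If $i\ge j$, then $W$ begins with $B_i$. If $i<j$, choose $W$ to reach the hub and then take a type-$n$ tooth. In both cases, $W$ contains an edge on a piece, in the sense of Lemma 5, with at most $N_{>j}+k$ observations including those in $X$. Lemma 5(a) gives

$$I(Y)\ge\frac c{1+N_{>j}}.$$

Counts only increase, so we may use their values at round $t$ in this inequality.

The lap $Y$ is executed in full. By submodularity and the chain rule, the information gains of all type-$j$ laps sum to at most $\gamma_{2nN_j}$. Lemma 6 therefore gives $N_j^\theta\le C(1+N_{>j})\log(2t)$, and so

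$$1+N_{>j}\ge\frac{c\,(1+N_{\ge j})^\theta}{\log(2t)}.$$

Starting from $1+N_{\ge1}\ge t/(2n)$, we obtain

$$1+N_{\ge k}\ge\frac{c\,t^{\theta^{k-1}}}{\log^{k-1}(2t)}.\tag{10}$$

When a lap of type at least $k$ starts, the entire selected plan is executed. Any tooth edge $x$ lies on a competing plan. By (1) and monotonicity, the lap therefore gains at least $\sigma_t^2(x)/C_\eta$. Summing over these laps and applying Lemma 6 gives

$$\sigma_t^2(x)\le C(1+N_{\ge k})^{-\theta}\log(2t).\tag{11}$$

If there are no such laps, (11) follows from $\sigma_t^2\le1$.

Each spine edge has at least $N_n$ observations, so its variance is at most $C/(1+N_n)$. By Lemma 5(a), this is at most a constant times the variance of a type-$n$ tooth edge. Thus (11) holds on all of $E$, after adjusting $C$. Combining it with (10) proves (a).

**Part (b).** Let $C_0=\max_xP_{xx}$. A least-used tooth of type $j$ has been visited at most $N_j/q$ times. If $N_j/q+C_0<N_{>j}$, Lemma 1(b) makes each of its edges more informative than each edge of $B_j$, also after conditioning on other edges. This contradicts the first inequality in (9).

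Whenever a type-$k$ lap starts, we therefore have $N_j\ge q(N_{>j}-C_0)$, or equivalently

$$N_{\ge j}-C_0\ge(q+1)(N_{>j}-C_0)\qquad\text{for all }j<k.$$

Each lap takes at least two rounds. Iterating at the last type-$k$ start gives

$$N_k\le\frac{t}{2(q+1)^{k-1}}+O(1).$$

Some type-$k$ edge thus has at most $t/(2q^k)+O(1)$ observations. Lemma 1(b) proves the claim. □

For the additive scores in Remark 2, the common edges cancel in the exchange. Optimality then forbids both tooth edges from having larger variance than both edges of $B_j$. Lemmas 5(b) and 1(b) bound both tooth edges, so the same count inequalities and lower bounds follow.

### C.1 Auxiliary lemmas for Theorem 2

The safe regressors of the comb lie on $2n$ unit segments and $2n-2$ isolated points. We call these *pieces*. Distinct pieces are at distance at least one.

**Lemma 5** (Matérn variance lower bounds). *Suppose all observations lie on the pieces.*

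*(a) If a piece carries at most $N$ observations, every point on it has variance at least $c/(1+N)$.*

*(b) If $N<q$ teeth of type $j$ have been sampled, counting repetitions, some type-$j$ tooth has variance at least $c(1+N)^{-\theta}$ on both edges.*

*Proof.* The Matérn RKHS on $\mathbb R^2$ is norm-equivalent to $H^{\nu+1}$. A smooth bump of height one and radius $r\le1$ therefore has squared norm at most $Cr^{-2\nu}$. If $N(x,r)$ observations lie at distance less than $r$ from $x$, Lemma 1(a) gives

$$\sigma^2(x)\ge\frac1{Cr^{-2\nu}+\sigma_\varepsilon^{-2}N(x,r)}.$$

Taking $r=1$ proves (a).

For (b), put $J=\lceil(1+N)^{1/(2\nu+1)}\rceil\le q$. Choose $J$ inputs in $A_j$ at mutual distance at least $1/(2J)$. Their open neighborhoods of radius $r=1/(4J)$ are disjoint, so one contains at most $N/J$ sampled inputs. Both edges of the corresponding tooth have $N(x,r)\le N/J$, which gives the bound. □

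In particular, every safe learner on the comb has $\max_E\sigma_t^2\ge ct^{-\theta}$ for $t<q$.

**Lemma 6** (Information gain on the comb). *For the Matérn kernel, $\gamma_N\le CN^{1-\theta}\log(2N)$, uniformly in $q$.*

*Proof.* Along a line, the process has spectral density of order $(1+\omega^2)^{-\nu-1/2}$. Fix an integer $r>\nu$, and place a grid of mesh $1/J$ on each segment, with $J\ge r$. Polynomial interpolation at $r$ neighboring nodes approximates $s\mapsto\mathrm e^{i\omega s}$ with error $O(\min\{1,|\omega/J|^r\})$. Integrating the squared error against the spectral density gives interpolation variance $O(J^{-2\nu})$.

Conditioning without noise on all nodes and isolated points thus splits $K$ into positive semidefinite kernels $K_1+K_2$. The first has rank $O(J)$, and the second has diagonal $O(J^{-2\nu})$ on the pieces. For their Gram matrices at any $N$ points,

$$\log\det\bigl(\mathrm{Id}+\sigma_\varepsilon^{-2}(K_1+K_2)\bigr)\le\log\det\bigl(\mathrm{Id}+\sigma_\varepsilon^{-2}K_1\bigr)+\sigma_\varepsilon^{-2}\operatorname{tr}K_2.$$

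The right side is at most $CJ\log(2N)+CNJ^{-2\nu}$. Take $J\asymp N^{1/(2\nu+1)}$. □

## D Proof for Theorem 3

Let $V_r$ be the discounted score of the rollout selected in round $r$, and let $i_r$ be the information of its first step. By persistence, its remaining steps begin an offered rollout in round $r+1$. Their conditional information gains are unchanged, because these depend only on the observation locations. Each moves one position earlier, so

$$V_r\le i_r+\lambda V_{r+1}.$$

Unroll this inequality up to round $t$ and sum over $r\le t$. Since $1/(1-\lambda)=m$,

$$\sum_{r=1}^tV_r\le m\Bigl(\sum_{r<t}i_r+V_t\Bigr)\le m\gamma_{t+m}.$$

The last step uses the chain rule and the fact that $V_t$ is at most the undiscounted information of the selected rollout.

Suppose $x$ lies on an offered rollout $X$ in round $r\le t$. Since $\lambda^{m-1}\ge1/\mathrm e$, inequality (1) and monotonicity give

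$$V_r\ge J_r(X)\ge\frac{I_r(X)}{\mathrm e}\ge\frac{\sigma_t^2(x)}{\mathrm e\,C_\eta}.$$

Summing over these $\tau_t(x)$ rounds proves the variance bound.

On the confidence event, the certification error of $X$ is at most

$$\max_{x\in X}\bigl(g(x)-\ell_t(x)\bigr)\le2\sqrt{\beta_t}\max_{x\in X}\sigma_t(x).$$

On a finite domain, both $\beta_t$ and $\gamma_{t+m}$ are $O(\log t)$. This proves the second claim.

On the comb, the set of all safe rollouts is persistent. Every tooth edge is offered at every hub round, so $\tau_t(x)\ge t/(2n)$. Lemma 6 gives variance $O(t^{-\theta}\log t)$ at these edges. The comparison following (11) extends the bound to the spine. □

## E Proof of Corollary 1

Since $\epsilon<\epsilon_*<g_0$, the new safety function still has norm at most one. The ideal run is unchanged, and its confidence event has probability at least $1-\delta$.

All counts are at least $\sqrt M$. For large $M$, inequality (4), with $\epsilon$ in place of $g_0$, certifies all of $E$ through round $M^2$. Choose $M$ so that $M^2>T$ and the first three phases end before round $M^2$.

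In the ideal run, the lower confidence bound at either bridge converges almost surely to $\epsilon-\epsilon_*<0$. There is therefore a first round $t>M^2$ in which some safe regressor is uncertified. The actual run agrees with the ideal run up to that round, so the bound in property 2 holds for the first $t-1$ rounds. □
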